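# Lower bounds for interpolation by function composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization in $L^p$ and Orlicz spaces leads to functions of the form $a\phi(\sum_j c_jg_j)$. Micchelli and Pontil used the Borsuk–Ulam theorem to show that, if $\phi$ is odd and a nondegeneracy condition holds, such a function can meet any $m$ linear constraints with a prescribed norm of $c\in\mathbb R^m$. We determine how far this theorem can be made constructive when each constraint is an average of at most $k$ function values. Let $\phi$ be *any* nonlinear, odd, continuous and strictly increasing function which obeys a doubling condition at the origin. For $k=2$, finding the parameters is PPAD–hard at some fixed relative error. For $k=3$, it is PPA–hard at every fixed relative error below one. The hard instances are nondegenerate, with a fixed margin, on the sphere where $c$ is sought. If $\phi$ is also efficiently computable, both bounds are sharp, and the case $k=1$ takes polynomial time.

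## 1 Introduction

A linear model can be enriched by composing it with a univariate function. This produces functions of the form

$$a\,\phi\Big(\sum_{j\in\mathbb Z_m}c_jg_j\Big)=a\,\phi(c\cdot g), \tag{1.1}$$

where $\mathbb Z_m=\{0,\dots,m-1\}$ and the $g_j$ are prescribed. Micchelli and Pontil [16] derived (1.1) from regularization in Banach spaces. For instance, $L^p$ gives $\phi_q(t)=|t|^{q-1}\mathrm{sign}(t)$ with $1/p+1/q=1$.

They also asked when (1.1) can be fitted to data. Given linear functionals $L_i$, $i\in\mathbb Z_m$, put $B(c):=(L_i(\phi(c\cdot g)):i\in\mathbb Z_m)$. Their Theorem 5 says that if $\phi$ is odd and continuous and $B$ vanishes only at the origin, then for every nonzero $y\in\mathbb R^m$ the system

$$aB(c)=y,\qquad |c|=1 \tag{1.2}$$

has a solution. Here $|\cdot|$ is the Euclidean norm, and we have normalized the radius. The proof is an application of the Borsuk–Ulam theorem and uses only that $B$ has no zero on the sphere. The authors point out that it is not variational. They then propose an iteration for sums of the functions (1.1), each step of which solves a system (1.2).

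We ask whether this existence theorem can be improved to an efficient algorithm, or at least reduced to a simpler principle such as local minimization or Brouwer's theorem. We consider averages of function values, one of the kinds of observation discussed in [16]. Replacing each sample point $x$ by $g(x)$, we may write

$$B_i(c)=\frac1{\#X_i}\sum_{x\in X_i}\phi(c\cdot x),\qquad i\in\mathbb Z_m, \tag{1.3}$$

where $X_i$ is a nonempty list of at most $k$ points in $\mathbb R^m$.

We call $\phi$ a *link* if it is odd, continuous and strictly increasing, and there is a constant $\Lambda$ such that

$$2\phi(t)\le\phi(\Lambda t)\quad\text{for all sufficiently small }t>0. \tag{1.4}$$

Condition (1.4) holds whenever $\phi(t)$ is comparable to a positive power of $t$ near zero. Thus $\phi_q$ for $q>1$, $\tanh$ and $\arctan$ are links. For the function $\phi=(\omega')^{-1}$ which comes from a strictly convex Young function $\omega$, it is the $\Delta_2$ condition at zero.

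If $\phi$ is linear, as in a Hilbert space, (1.2) is a matter of linear algebra. We prove that *all* nonlinear links which can be computed efficiently share the following classification.

| Points in each average | Complexity of solving (1.2) approximately |
|---|---|
| $k=1$ | polynomial time |
| $k=2$ | PPAD–complete |
| $k\ge3$ | PPA–complete |

The classes PPAD $\subseteq$ PPA were introduced in [17]. They capture the computational content of the theorems of Brouwer and of Borsuk–Ulam, respectively. Our two lower bounds need neither smoothness nor computability of the link, and they hold at fixed accuracy.

The closest earlier work concerns ham sandwich cuts, which correspond to homogeneous equations $B_i(c)=0$ with $\phi=\mathrm{sign}$. Finding such a cut is PPA–complete [9], even at fixed accuracy [6]. Those results treat one saturating nonlinearity and do not address links such as $\phi_q$. PPAD–hardness at fixed accuracy is known for circuits with particular gates [18, 7] and for certain cubic systems [14]. Training one sigmoidal or rectified neuron is NP–hard [19, 15], but there the data need not admit an exact fit. What is new here is that a solution is guaranteed, the nonlinear link is arbitrary, and the value of $k$ at which each class appears is found exactly.

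Section 2 formulates the problem and proves the upper bounds. In section 3 we show that constraints on two or three points can imitate any bounded odd continuous function on a suitable compact set. Section 4 shows how components of fixed accuracy can evaluate a function which varies on an exponentially fine scale. Section 5 combines these facts to prove the lower bounds.

## 2 Finding the parameters: upper bounds

An instance of the problem $\mathrm{FIT}_k(\phi)$ consists of $m\ge2$ lists $X_i\subset\mathbb Q^m$ as in (1.3), a vector $y\in\mathbb Q^m$ with $\|y\|_\infty=1$, and rational numbers $\epsilon,\mu\in(0,1)$, all written in binary. A solution is a rational unit vector $c$ and a rational number $a$ such that

$$\text{(a)}\ \ \|aB(c)-y\|_\infty\le\epsilon\qquad\text{or}\qquad\text{(b)}\ \ \|B(c)\|_\infty\le\mu. \tag{2.5}$$

Alternative (b) reports that the nondegeneracy hypothesis nearly fails. It ensures that every instance has a solution, and it will not occur in our hard instances. Note that $a=0$ achieves the error one in (a).

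A function is *efficient* if it has two properties. Its value at a rational point can be computed within $2^{-b}$ in time polynomial in $b$ and the input length. Moreover, on arguments of magnitude at most $2^b$, a change of at most $2^{-P(b)}$ in the argument changes the value by at most $2^{-b}$, for some polynomial $P$. For functions built from an instance, both polynomials may also depend polynomially on its length. The links $\tanh$, $\arctan$ and $\phi_q$ with rational $q>1$ are efficient.

Membership in PPAD or PPA means, as usual, polynomial time reducibility to a problem in the class. We use two standard facts.

*Brouwer's theorem.* If $\Phi$ is an efficient map of a simplex into itself, finding $w$ with $|\Phi(w)-w|\le2^{-b}$ is in PPAD [17, 8]. If exact rational values are wanted, one first passes to the piecewise linear interpolant of rounded values on a fine grid.

*Tucker's lemma.* Suppose that a Boolean circuit labels a uniform grid in $[-1,1]^d$ by $\pm1,\dots,\pm d$, with opposite labels at antipodal boundary points. Finding a cell with two oppositely labeled corners is in PPA, with $d$ part of the input [17, 1].

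**Theorem 1.** *Let $\phi$ be an efficient link. Then $\mathrm{FIT}_1(\phi)$ is solvable in polynomial time, $\mathrm{FIT}_2(\phi)$ is in PPAD, and $\mathrm{FIT}_k(\phi)$ is in PPA for every $k$.*

**Proof.** It suffices to find a rational unit vector $c$ and a rational $s$ with

$$\|B(c)-sy\|_\infty\le\epsilon\mu/2. \tag{2.6}$$

Indeed, if $|s|\le\mu/2$ then (b) holds, and otherwise (a) holds with $a=1/s$. In each case below, the left side of (2.6) can be made smaller than $2^{-b}$ by working with polynomially many digits. We may then round $c$ to a rational unit vector by stereographic projection.

Let $k=1$, and let $M$ be the matrix whose rows are the sample points. If $M$ is singular, take $c$ in its kernel and $s=0$. Otherwise, put $\psi(t):=\phi(t)+\tau t$, where $\tau>0$ is so small that $\tau\|Mc\|_\infty$ is negligible on the sphere. The function $\psi^{-1}$ is defined on $\mathbb R$, has Lipschitz constant $1/\tau$, and can be computed by bisection. Consider the curve

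$$c(s):=M^{-1}\big(\psi^{-1}(sy_i):i\in\mathbb Z_m\big).$$

We have $c(0)=0$, and $|c(s)|\ge1$ once $s$ exceeds the value of $\psi$ at the largest norm of a sample point. Bisection in $s$ makes $|c(s)|$ as close to one as required.

Let $k=2$. By repeating points we may assume that $X_i=(x^i,\tilde x^i)$. Now let $M$ have the rows $x^i+\tilde x^i$. Since $\phi$ is odd and strictly increasing,

$$\mathrm{sign}\,B_i(c)=\mathrm{sign}\,(Mc)_i,\qquad i\in\mathbb Z_m. \tag{2.7}$$

The case of singular $M$ is settled as before. By negating some lists together with their data, we may also assume that $y\ge0$. For $w$ in the standard simplex $\Delta$ define

$$c(w):=\frac{M^{-1}w}{|M^{-1}w|},\qquad s(w):=\frac{\sum_iB_i(c(w))}{\sum_iy_i},\qquad V(w):=s(w)y-B(c(w)).$$

The coordinates of $V$ sum to zero. By (2.7), $V_i(w)\ge0$ when $w_i=0$. Let $w'=\Phi(w)$ be the Euclidean projection of $w+V(w)$ onto $\Delta$. Then $w_i'=\max(w_i+V_i(w)-\tau,0)$ for some $\tau\ge0$. If $w'_i>0$, then $V_i(w)\ge w'_i-w_i$. If $w_i'=0$, then $V_i(w)\ge V_i(w)-V_i(w')$. Hence, at a sufficiently accurate approximate fixed point of the efficient map $\Phi$, every $V_i(w)$ is at least $-2^{-b}/m$. As their sum is zero, $\|V(w)\|_\infty\le2^{-b}$.

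For general $k$, choose $j$ with $|y_j|=1$ and put $s(c):=B_j(c)/y_j$. The remaining coordinates of $B(c)-s(c)y$ form an odd map $H$ into $\mathbb R^{m-1}$. Send $t\in[-1,1]^{m-1}$ to the unit vector in the direction $(t,1-\|t\|_\infty)$. Label each point of a fine grid by the signed index of a coordinate of largest modulus in the computed value of $H$. On the boundary, do so at one point of each antipodal pair and give the other the opposite label. At two neighbors with opposite labels, every coordinate of $H$ is small. Tucker's lemma finishes the proof. □

We record a consequence of (2.7). For $k\le2$, the zeros of $B$ form the kernel of a matrix. So the hypothesis of [16, Theorem 5] can be checked by computing a determinant, and it holds as soon as $B$ has no zero on the sphere.

## 3 Generating all odd functions: density

From now on $\phi$ is a nonlinear link and $k\in\{2,3\}$. We write $[t]:=\max(-1,\min(1,t))$. Points of $\mathbb R^3\times\mathbb R^d$ are denoted by $p=(v,u)$, where $v=(v_0,v_1,v_2)$. We set

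$$S_3:=\{v:|v|=1\},\qquad S_2:=\{v\in S_3:|v_0|\ge1/2\},$$

$$Z:=S_k\times[-2,2]^d,\qquad Q:=\{v:|v|\le1\}\times[-2,2]^d.$$

A *program* is a finite list of equations, the $j$–th of which introduces a new unknown $z_j$ and has the form

$$\phi(z_j)=\phi(\ell_j)+\phi(\ell_j')\quad(k=3),\qquad\qquad\phi(z_j)=\phi(\ell_j)+\beta_j\phi(v_0)\quad(k=2). \tag{3.8}$$

Here $\ell_j,\ell'_j$ are linear forms in $p$ and the earlier unknowns, and $\beta_j\in(0,1]$ is rational. We require the right sides to lie in the open interval $\phi(\mathbb R)$ for every $p\in Q$. Each $z_j$ is then an odd continuous function on $Q$.

An *output* of a program is a linear form in $p$ and the $z_j$. The outputs of all programs form a linear space $\mathcal P_0$, and $\mathcal P$ is its closure in $\mathcal C(Q)$. Every $f\in\mathcal P_0$ satisfies

$$|f(p)|\le C_f|p|,\qquad p\in Q. \tag{3.9}$$

This follows by induction. If the arguments on the right of (3.8) are bounded by $C|p|$, then (1.4) gives $|z_j|\le\Lambda C|p|$ for small $p$, and elsewhere it is enough that $z_j$ is bounded.

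We shall approximate odd functions on $Z$ while keeping a bound on all of $Q$. The idea of differentiating with respect to a parameter and then using the Stone–Weierstrass theorem comes from [3] and [16, section 3]. Smoothing a nondifferentiable nonlinearity first is a device of [5, 13]. Since no constant functions are available to us, we smooth over matrices rather than over translations.

Let $\mathcal A$ consist of the bounded, even, continuous functions $h$ on $Q\setminus\{0\}$ such that $h\mathcal P\subseteq\mathcal P$, where products are set to zero at the origin. This is a uniformly closed algebra which contains the constants. For $s\in\mathbb R^{k-1}$ put

$$G(p,s):=\phi^{-1}(\phi(s_0)+\phi(s_1))\quad(k=3),\qquad G(p,s):=\phi^{-1}(\phi(s)+\beta\phi(v_0))\quad(k=2),$$

where $\beta\in(0,1]$ is rational. Let $\Omega$ be the open set of $(k-1)\times(3+d)$ matrices $A$ for which $G(p,Ap)$ is defined on all of $Q$.

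**Lemma 1.** *Let $\chi\in\mathcal C^\infty_c(\Omega)$, $e\in\mathbb R^{k-1}$ and $J_p:=ep^{T}/|p|^2$. If $\partial_J$ denotes the derivative in the direction $J$, then the function*

$$h(p):=-\int G(p,Ap)\,\partial_{J_p}\chi(A)\,dA \tag{3.10}$$

*belongs to $\mathcal A$.*

**Proof.** Let $\Omega_0\subset\Omega$ be a compact neighborhood of the support of $\chi$. The argument for (3.9) gives $|G(p,Ap)|\le C|p|$, uniformly for $A\in\Omega_0$. As $J_p$ has norm $|e|/|p|$, the function $h$ is bounded. It is continuous, and it is even because both factors in (3.10) are odd in $p$.

Take $f\in\mathcal P_0$. By (3.9), the matrices $f(p)J_p$ are bounded. So, for small $t$, we have $A+tf(p)J_p\in\Omega_0$ for all $A$ in the support of $\chi$ and all $p\in Q\setminus\{0\}$. Since $(A+tf(p)J_p)p=Ap+tf(p)e$, the function $p\mapsto G(p,Ap+tf(p)e)$ is defined on $Q$. It lies in $\mathcal P_0$ and depends continuously on $A$. Therefore

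$$\Gamma_t(p):=\int G(p,Ap+tf(p)e)\,\chi(A)\,dA$$

belongs to $\mathcal P$. For $p\ne0$, a translation of $A$ gives

$$\Gamma_t(p)=\int_{\Omega_0}G(p,Ap)\,\chi(A-tf(p)J_p)\,dA.$$

Taylor's formula for $\chi$ now shows that $\Gamma_t-\Gamma_0=thf+O(t^2)$, uniformly on $Q$. Hence $hf\in\mathcal P$. As $h$ is bounded, this extends to all $f\in\mathcal P$. □

**Lemma 2.** *If $p,p'\in Z$ and $p'\neq\pm p$, then $h(p)\ne h(p')$ for some $h\in\mathcal A$.*

**Proof.** Suppose that all the functions (3.10) agree at $p$ and $p'$. Then, for every $e$,

$$\partial_{J_p}\big(G(p,Ap)\big)=\partial_{J_{p'}}\big(G(p',Ap')\big)$$

as distributions in $A\in\Omega$. The vectors $p,p'$ are linearly independent, because their $v$–parts have norm one. Thus $s=Ap$ and $s'=Ap'$ are part of a linear coordinate system for $A$. The left side is the derivative of $G(p,s)$ in the direction $e$, while the right side does not depend on $s$. Differentiating in $s$, we find that all second derivatives of $G(p,\cdot)$ vanish on the open set $\Omega p:=\{Ap:A\in\Omega\}$. So $G(p,\cdot)$ is affine on each connected subset of $\Omega p$. To find such subsets, we use the matrices $A=sp^T/|p|^2$, for which $Ap=s$.

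Let $k=3$. If $s_0\ge0\ge s_1$, the two coordinates of any multiple of $s$ have a nonpositive product, and so $A\in\Omega$. Thus $G(p,\cdot)$ is affine on this quadrant. Its values on the axes show that it equals $s_0+s_1$. Taking $s=(t+t',-t')$, we get $\phi(t+t')=\phi(t)+\phi(t')$ for $t,t'\ge0$. Hence $\phi$ is linear, a contradiction.

Let $k=2$, and fix $T>0$. If $\beta$ is small enough, then $A\in\Omega$ whenever $|s|\le T$, and the nonzero number $\tau:=\phi^{-1}(\beta\phi(v_0))$ lies in $[-T,T]$. Now $G(p,\cdot)$ is affine on $[-T,T]$, with $G(p,0)=\tau$ and $G(p,-\tau)=0$. Therefore

$$\phi(s+\tau)=\phi(s)+\phi(\tau),\qquad|s|\le T.$$

It follows that $\phi(t)/t$ is constant on the nonzero multiples of $\tau$ in $[-T,T]$. Letting $\beta\to0$, and then $T\to\infty$, we again conclude that $\phi$ is linear. □

**Theorem 2.** *If $f:Z\to[-1,1]$ is odd and continuous and $\delta>0$, there is a program and an output $F$, all with rational coefficients, such that $|F-f|<\delta$ on $Z$ and $|F|<2$ on $Q$.*

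**Proof.** By Lemma 2 and the Stone–Weierstrass theorem on $Z/\{\pm1\}$, there are $h_i\in\mathcal A$, $i\in\mathbb Z_3$, with $|h_i-v_if|\le\delta/2$ on $Z$. The function $[h_i]$ obeys the same estimate. It belongs to $\mathcal A$, being a uniform limit of polynomials in $h_i$. Therefore $\sum_i[h_i]v_i\in\mathcal P$. This sum is bounded by $\sqrt3$ on $Q$, and on $Z$ it differs from $f=\sum_i(v_if)v_i$ by at most $\sqrt3\,\delta/2$.

Approximate it by an element of $\mathcal P_0$. By compactness, a small change in the linear forms keeps the program defined and changes the output uniformly little. So the coefficients can be taken rational. □

Append to this program one more unknown $z_*$, called the *result*, and the equation $\phi(z_*)=\phi(\ell)$, where $\ell$ is the output form. We call the enlarged list a *block* for $f$ with accuracy $\delta$.

**Corollary 1.** *For each block there are $\eta\in(0,1)$ and $C\ge2$ with the following property. Let $p=(v,u)\in Q$, and let real numbers $z_j,z_*$ satisfy every equation of the block within $\eta$. Then $|z_j|\le C$ and $|z_*|\le2$. If also $|v|\ge1-\eta$ and $v/|v|\in S_k$, then*

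$$|z_*-f(v/|v|,u)|\le\delta.$$

**Proof.** The exact right sides range over a compact subset of $\phi(\mathbb R)$, near which $\phi^{-1}$ is uniformly continuous. By induction on $j$, approximate solutions tend to the exact solution as $\eta\to0$, uniformly in $p\in Q$. The assertions follow from the strict inequalities in Theorem 2, compactness, and the uniform continuity of $F$. □

## 4 Computing with fixed precision: stability

Theorem 2 gives no bound on the size of a block. We can therefore afford only finitely many kinds of block, each of fixed accuracy. This section shows that these suffice.

Let $\mathcal F$ be a finite family of continuous functions $f:\mathbb R^l\to[-1,1]$, where $l$ may depend on $f$. A *circuit* over $\mathcal F$ is a sequence of *wires*. Each wire $w$ is either an input or carries an instruction $w\leftarrow f(w_1,\dots,w_l)$, with $f\in\mathcal F$ and earlier wires $w_j$. A *$\delta$–run* gives real values to the wires so that every instruction holds within $\delta$.

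A circuit is *mirrored* if its wires are introduced in pairs $(w,w^*)$, inputs being paired with inputs, and each instruction $w\leftarrow f(w_1,\dots,w_l)$ uses earlier pairs and is accompanied by $w^*\leftarrow f(w_1^*,\dots,w^*_l)$. Here $w^{**}=w$. We fix $\gamma:=1/100$.

The next proof combines three known ideas. An approximate orbit of an expanding map is shadowed by a true orbit [11]. An angle can be recovered from rough values of its repeated doubles, as in Kitaev's phase estimation [12]. A few faulty readings can be outweighed by averaging [4, 18].

**Lemma 3.** *There are a finite family $\mathcal F$ and $\delta\in(0,\gamma/8]$ with the following property. Let $n\ge3$, and let $F=(F_1,F_2):\mathbb R^3\to[-1,1]^2$ be exactly computable at rational points in polynomial time, with*

$$\|F(v)-F(v')\|_\infty\le\gamma/4\quad\text{whenever}\quad\|v-v'\|_\infty\le2^{2-n}.$$

*In time polynomial in $n$ and the description of $F$, one can construct a mirrored circuit over $\mathcal F$ with three input pairs and two distinguished pairs $(O_j,O_j^*)$. For each $\delta$–run with inputs $(v_i,-v_i)$, $v\in[-1,1]^3$, there is a point $\hat v$ such that*

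$$\|\hat v-v\|_\infty\le\gamma,\qquad|O_j-F_j(\hat v)|\le\gamma,\qquad|O^*_j-F_j(-\hat v)|\le\gamma,\qquad j=1,2. \tag{4.11}$$

*The point $\hat v$ can be computed from the run to any number of digits in polynomial time.*

**Proof.** We parametrize the unit circle by

$$U(\theta):=\big(\cos(2\pi\theta-\pi/4),\ \cos(2\pi\theta+\pi/4)\big),\qquad\theta\in\mathbb R/\mathbb Z.$$

Exchanging the coordinates of $U(\theta)$ gives $U(-\theta)$, and $U(\theta+1/2)=-U(\theta)$. For $W\in\mathbb R^2\setminus\{0\}$, define $\theta(W)$ by $U(\theta(W))=W/|W|$.

*Doubling.* For each $i\in\mathbb Z_3$ we introduce pairs of wires $W_0,\dots,W_n$. The pair $W_0$ applies $\cos(\pi t/2-\pi/4)$ to the inputs $t=\pm v_i$, so its exact value is $U(v_i/4)$. The pair $W_{l+1}$ applies the continuous function

$$W\mapsto\min(1,2|W|)\cos(4\pi\theta(W)-\pi/4)$$

to $W_l$ and to the exchanged pair $W_l^*$. If $|W_l|\ge1/2$, its exact value is $U(2\theta(W_l))$.

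In a $\delta$–run, it follows inductively that each pair is within $2\delta$ of its exact value, which lies on the circle. Writing $\theta_l:=\theta(W_l)$ and measuring distance in $\mathbb R/\mathbb Z$, we obtain

$$\mathrm{dist}(\theta_0,v_i/4)\le\delta,\qquad\mathrm{dist}(\theta_{l+1},2\theta_l)\le\delta.$$

Put $\hat\theta_n:=\theta_n$, and let $\hat\theta_l$ be the solution of $2\hat\theta_l=\hat\theta_{l+1}$ nearest to $\theta_l$. Downward induction gives $\mathrm{dist}(\hat\theta_l,\theta_l)\le(\delta+\delta)/2=\delta$. Choose $\hat v_i$ with $\hat v_i/4\equiv\hat\theta_0$ and $|\hat v_i-v_i|\le8\delta$. Then

$$|W_l-U(2^l\hat v_i/4)|\le2\delta+2\pi\delta\le9\delta,\qquad0\le l\le n. \tag{4.12}$$

The two candidates for $\hat\theta_l$ are at distance $1/2$, so this recursion computes $\hat v$ in polynomial time.

*Reading.* We now add unpaired wires, whose analysis uses only (4.12) and $\|\hat v\|_\infty\le1+\gamma$. Let $K:=24/\gamma$. For $r\in\mathbb Z_K$, put

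$$I_r:=\Big[\frac rK-1+\frac1{4K},\ \frac rK-\frac1{4K}\Big],$$

and choose a continuous $f_r:\mathbb R^2\to[-1,1]$ with $f_r(U(\lambda))=\lambda$ on $I_r$. Call $r$ *good* if, for each $i$, the number $2^n\hat v_i/4$ is congruent modulo one to some $\lambda_n\in I_r$. The arcs omitted by the $I_r$ are disjoint, so at most three indices are not good.

For good $r$ and fixed $i$, define digits $b_l\in\{0,1\}$ and numbers $\lambda_l\in[-1,1]$, for $l=n-1,\dots,0$, by

$$\lambda_l=(\lambda_{l+1}+b_l)/2\equiv2^l\hat v_i/4\pmod 1.$$

For every $r$ and $i$, the circuit contains the instructions

$$\tilde\lambda_n\leftarrow f_r(W_n),\qquad\tilde b_l\leftarrow\tfrac12\big(1-[2W_l\cdot U(\tilde\lambda_{l+1}/2)]\big),\qquad\tilde\lambda_l\leftarrow[(\tilde\lambda_{l+1}+\tilde b_l)/2].$$

We claim that $|\tilde\lambda_l-\lambda_l|\le1/10$ and $|\tilde b_l-b_l|\le\delta$ when $r$ is good. For $\tilde\lambda_n$ this follows from the uniform continuity of the finitely many $f_r$ near the circle, once $\delta$ is a sufficiently small absolute constant. For the inductive step, observe that $U(\lambda_l)\cdot U(\lambda_{l+1}/2)=(-1)^{b_l}$. The scalar product in the instruction differs from this by at most $9\delta+\pi/10<1/2$. Hence the right side of the instruction for $\tilde b_l$ is exactly $b_l$. The error in $\tilde\lambda_l$ is then at most $(1/10+\delta)/2+\delta\le1/10$, proving the claim.

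*Evaluating.* We have $\lambda_0=\sum_{l\in\mathbb Z_n}b_l2^{-l-1}+2^{-n}\lambda_n$ and $|\hat v_i/4|+2^{-n}<1/2$. Thus, reducing $\sum_l b_l2^{-l-1}$ modulo one to $[-1/2,1/2)$ and multiplying by four gives $\hat v_i$ within $2^{2-n}$. A Boolean circuit of polynomial size evaluates $F$ at the resulting point. It rounds the answer to a fixed number of digits, with error at most $\gamma/8$.

The function $\varsigma(t):=(1+[4t-2])/2$ restores a digit from any value within $1/4$ of it. We may therefore simulate NAND gates by the single function $1-\varsigma(s)\varsigma(t)$, and errors do not accumulate. One further fixed function restores the output digits and converts them to a number in $[-1,1]$.

For good $r$, the resulting wire is within $\gamma/4+\gamma/8+\delta\le\gamma/2$ of $F_j(\hat v)$. For other $r$ it is within $3$. Let $O_j$ be the average of these $K$ wires, truncated to $[-1,1]$. Its error is at most $\gamma/2+9/K+\delta\le\gamma$.

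Finally, give every unpaired wire a partner by duplicating the last two stages with $W_l^*$ in place of $W_l$. The pairs $W_l^*$ satisfy (4.12) with $-\hat v$ in place of $\hat v$. This gives the last estimate in (4.11). □

It matters that the *same* point $\hat v$ appears in both halves of (4.11), although the errors in the two halves are unrelated.

## 5 Encoding a labeled grid: lower bounds

We reduce from two problems on the uniform $N\times N$ grid in $[-1,1]^2$. In both, $N$ is written in binary and a Boolean circuit gives the labels. To each instance we attach a map $T:[-1,1]^2\to[-1,1]^2$ by placing vectors at the grid points and interpolating bilinearly in each cell.

For $k=2$ the labels are $0,1,2$. The label $0$ is absent from the sides $t_1=-1$ and $t_2=-1$, and the label $j\in\{1,2\}$ is absent from the side $t_j=1$. A *solution cell* has all three labels at its corners. Finding one is PPAD–hard, even for one particular labeling of the boundary [2]. We represent the labels $0,1,2$ by $(-1,-1)$, $(1,0)$, $(0,1)$. Inspection of the three segments between these vectors shows that

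$$\|T\|_\infty\ge1/3\ \text{ on each cell which is not a solution},\qquad t_jT_j(t)\le0\ \text{ if }|t_j|=1. \tag{5.13}$$

For $k=3$ the labels are $\pm1,\pm2$, with opposite labels at antipodal boundary points. A solution cell has two corners with opposite labels. Finding one is PPA–hard [1]. We represent $\pm j$ by plus or minus the $j$–th coordinate vector. At grid points whose indices have odd sum, we rotate this vector through the angle $\vartheta:=\arccos(4/5)$. The antipodal map preserves the parity of the sum, so $T$ is odd on the boundary.

The two vectors on a boundary edge make an angle of at most $\pi-\vartheta$. The four vectors on a cell which is not a solution lie in a sector of angle $\pi/2+\vartheta<\pi-\vartheta$. Since $\cos((\pi-\vartheta)/2)=1/\sqrt{10}$, we have

$$|T|>0.3\ \text{ on the boundary and on each cell which is not a solution}. \tag{5.14}$$

In both cases, put $\kappa(v):=([8v_1],[8v_2])$ and

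$$F(v):=\frac{1+[2v_0]}2\,T(\kappa(v))-\frac{1-[2v_0]}2\,T(-\kappa(v)). \tag{5.15}$$

This map is odd, takes values in $[-1,1]^2$, and has Lipschitz constant $O(N)$. It equals $T(\kappa(v))$ when $v_0\ge1/2$. For $k=3$ it also equals $T(\kappa(v))$ whenever $\kappa(v)$ is on the boundary. We apply Lemma 3 to $F$ with $n=O(\log N)$.

Next we translate the mirrored circuit into equations. Each wire $w$ is represented by a scalar $\alpha_w$ and a vector $E_w\in\mathbb R^3$, with the conventions $\alpha_{w^*}=-\alpha_w$ and $E_{w^*}=E_w$. For the first wire of the $i$–th input pair, we take $\alpha_w=v_i$ and $E_w=0$.

For $f\in\mathcal F$ with $l$ arguments and $u=(\alpha_1,E_1,\dots,\alpha_l,E_l)\in[-2,2]^{4l}$, define

$$f_\pm(v,u):=f(E_1\cdot v\pm\alpha_1,\dots,E_l\cdot v\pm\alpha_l).$$

Negating $(v,u)$ exchanges $f_+$ and $f_-$. Hence the four functions

$$\tfrac12(f_+-f_-),\qquad\tfrac12v_i(f_++f_-),\quad i\in\mathbb Z_3, \tag{5.16}$$

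are odd, and they map $Z$ into $[-1,1]$. Fix a block of accuracy $\delta/3$ for each of them. For each pair of wires whose first member has the instruction $w\leftarrow f(w_1,\dots,w_l)$, include fresh copies of these four blocks. Substitute $\alpha_{w_j},E_{w_j}$ for their arguments, and let $\alpha_w,E_w$ be their results.

We add two *closing equations*, indexed by $j=1,2$:

$$\phi(\alpha_{O_j})=0\quad(k=3),\qquad\qquad\phi(4v_j)=\phi(\alpha_j')\quad(k=2). \tag{5.17}$$

Here $\alpha'_j$ is the result of one more block of accuracy $\delta/3$, for the odd function $[4v_j+u]$, applied with $u=\alpha_{O_j}$.

Only finitely many kinds of block occur, and they depend only on $\phi$ and $k$. Choose $C$ and a rational $\eta\le\gamma/4$ which serve for all of them in Corollary 1. Decrease $\eta$, if necessary, so that

$$|s|,|t|\le4\ \text{ and }\ |\phi(s)-\phi(t)|\le\eta\quad\text{imply}\quad|s-t|\le\gamma. \tag{5.18}$$

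Let $z\in\mathbb R^{m-3}$ list the unknowns of all the blocks; this defines $m$. Let $R$ be the least positive integer with $R^2\ge mC^2/\eta$, and set

$$c:=(v,z/R).$$

There is one equation for each coordinate of $z$, and there are two closing equations. Number them $1,\dots,m-1$. Every argument of $\phi$ in them has the form $c\cdot x$ with $x\in\mathbb Q^m$. Move all terms except $\beta\phi(v_0)$ to the left, absorb signs by the oddness of $\phi$, and divide by the number of terms on the left. The $i$–th equation becomes

$$B_i(c)=y_i\phi(v_0),$$

where $B_i$ has the form (1.3) with at most $k$ points. We have $y_i=\beta/2$ for an equation of the second kind in (3.8), and $y_i=0$ otherwise.

Finally, let $X_0$ be the single point $(\tau,0,\dots,0)$ and put $y_0:=1$. For $k=2$ we take $\tau=1$. For $k=3$, a rational $\tau\in(0,1]$ will be chosen below. In either case the $i$–th equation says that

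$$\rho_i(c):=B_i(c)-y_iB_0(c)$$

vanishes. The whole construction takes polynomial time.

**Lemma 4.** *If $|c|=1$ and $|\rho_i(c)|\le\eta/3$ for $1\le i<m$, then $|v_0|\ge1/2$. If $c$ is also rational, a solution cell can be computed from it in polynomial time.*

**Proof.** The $\rho_i$ are odd, so we may assume that $v_0\ge0$. Every equation, in its original form, holds within $\eta$. Since $|v|\le1$, we can apply the first part of Corollary 1 to the blocks in order. The arguments of each block lie in $Q$, so its unknowns are bounded by $C$ and its result by $2$. Consequently,

$$|v|\ge|v|^2\ge1-mC^2/R^2\ge1-\eta.$$

Put $\xi:=v/|v|$. If $k=2$, then (5.17) and (5.18) give $|4v_j-\alpha'_j|\le\gamma$. Thus $|v_j|\le0.51$ for $j=1,2$, and hence $v_0>0.6$. In both cases $\xi\in S_k$, and the second part of Corollary 1 applies to every block.

Give each wire $w$ the value $E_w\cdot\xi+\alpha_w$. The input pairs then have the values $(v_i,-v_i)$. By (5.16) and $|\xi|=1$, the values of any other pair $(w,w^*)$ differ from $f_+(\xi,u)$ and $f_-(\xi,u)$ by at most $(1+\sqrt3)\delta/3\le\delta$. These two numbers are the right sides of its instructions, so we have a $\delta$–run. Let $\hat v$ be given by Lemma 3, and put $t:=\kappa(\hat v)$. Since $\alpha_{O_j}$ is half the difference of the values of $O_j$ and $O_j^*$, and $F$ is odd,

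$$|\alpha_{O_j}-F_j(\hat v)|\le\gamma,\qquad j=1,2. \tag{5.19}$$

Let $k=3$. The closing equations and (5.18) give $|\alpha_{O_j}|\le\gamma$, and so $|F(\hat v)|<0.3$. If $t$ were on the boundary, we would have $F(\hat v)=T(t)$, contrary to (5.14). Hence $|\hat v_1|,|\hat v_2|<1/8$. It follows that $v_0>0.9$ and $\hat v_0>1/2$. Thus $F(\hat v)=T(t)$, and by (5.14) every cell containing $t$ is a solution.

Let $k=2$. We know that $\hat v_0>1/2$, so $F(\hat v)=T(t)$. We combine the closing equation, the accuracy of the block for $\alpha'_j$, the bound $4|\xi_j-v_j|\le\gamma$ and (5.19) to obtain

$$\big|4v_j-[4v_j+T_j(t)]\big|\le4\gamma.$$

If $T_j(t)\ge1/3$, this forces $4v_j\ge1-4\gamma$. Then $\hat v_j>1/8$ and $t_j=1$, contrary to (5.13). In the same way, $T_j(t)\le-1/3$ would force $t_j=-1$, which is also impossible. So $\|T(t)\|_\infty<1/3$, and every cell containing $t$ is a solution.

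In either case we compute $t$ to within the grid spacing and inspect the boundedly many cells nearby. □

**Theorem 3.** *Let $\phi$ be a nonlinear link.*

*(i) There are constants $\epsilon,\mu>0$ for which $\mathrm{FIT}_2(\phi)$ is PPAD–hard.*

*(ii) For every rational $\epsilon\in(0,1)$ there is a constant $\mu>0$ for which $\mathrm{FIT}_3(\phi)$ is PPA–hard, even with $y=(1,0,\dots,0)$.*

*In the hard instances, $\|B(c)\|_\infty>\mu$ on the whole unit sphere. Each sample point has a bounded number of nonzero coordinates, which have bounded denominators and magnitude $O(\sqrt m)$. Moreover, $B$ vanishes on $\mathbb R^m$ only at the origin in case (i), and also in case (ii) when $\phi=\phi_q$.*

**Proof.** Suppose that $(a,c)$ satisfies (a) in (2.5). From $|aB_0(c)-1|\le\epsilon$ we get $|a|\ge(1-\epsilon)/\phi(\tau)$. Also,

$$a\rho_i(c)=(aB_i(c)-y_i)-y_i(aB_0(c)-1),$$

and therefore

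$$|\rho_i(c)|\le\frac{2\epsilon\,\phi(\tau)}{1-\epsilon}.$$

We make the right side at most $\eta/3$ by taking $\epsilon$ small when $k=2$, and $\tau$ small when $k=3$. Lemma 4 then yields a solution cell.

Choose a positive rational $\mu<\min(\eta/6,\phi(\tau/2))$. If a unit vector satisfied $\|B(c)\|_\infty\le\mu$, we would have $|\rho_i(c)|\le2\mu\le\eta/3$. Lemma 4 would then give $|B_0(c)|\ge\phi(\tau/2)>\mu$, a contradiction. So alternative (b) never occurs, and the reductions are complete.

The sample points come from finitely many fixed linear forms, by substituting signed variables or zero and multiplying some coefficients by $R=O(\sqrt m)$. This proves the assertion about their coordinates. The final assertion follows from (2.7) in case (i), and from the homogeneity of $\phi_q$ in case (ii). □

Together with Theorem 1, this gives the classification announced in the introduction.

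**Corollary 2.** *If $\phi$ is an efficient nonlinear link, then $\mathrm{FIT}_k(\phi)$ is solvable in polynomial time for $k=1$, is PPAD–complete for $k=2$, and is PPA–complete for every $k\ge3$. This applies to $\tanh$, to $\arctan$, and to $\phi_q$ for every rational $q>1$ other than $2$.*

## 6 Discussion

We have located the limits of the interpolation theorem of [16] for averaged observations and nonlinear links. Unless all of PPAD is solvable in polynomial time, the theorem has no efficient counterpart, even for averages of two values. The same obstacle applies to a single step of the iteration proposed there, regardless of whether the iteration converges.

The results also give a precise meaning to the observation that the theorem is not variational. A polynomial time reduction to local minimization, in the sense of the class PLS, would imply PPAD $\subseteq$ PLS for $k=2$ and PPA $\subseteq$ PLS for $k=3$. For two points and an efficient link, Brouwer's theorem can replace the Borsuk–Ulam theorem. For three points no such reduction exists unless PPA $=$ PPAD. Since integer factoring has a randomized reduction to PPA [10], beating the error of the zero function by any fixed factor is then at least as hard as factoring.

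Several questions remain. First, we have not determined the largest hard value of $\epsilon$ for $k=2$. Second, for $k=3$ and a link which is not homogeneous, our instances are known to be nondegenerate only on the unit sphere. This is all that the existence proof uses, but it would be interesting to know which links remain PPA–hard when $B$ must be nonzero at every radius. Finally, our blocks rely on the invertibility of $\phi$, whereas the existence theorem also covers odd functions which are not monotone.

## References

1. J. Aisenberg, M.L. Bonet, and S. Buss. 2-D Tucker is PPA complete. *J. Computer and System Sciences*, 108, pp. 92–103, 2020.
2. X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410(44), pp. 4448–4456, 2009.
3. W. Dahmen and C.A. Micchelli. Some remarks on ridge functions. *Approx. Theory and its Appl.*, 3, pp. 139–143, 1987.
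4. C. Daskalakis, P.W. Goldberg, and C.H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Computing*, 39(1), pp. 195–259, 2009.
5. K. de Leeuw and Y. Katznelson. Functions that operate on non-self-adjoint algebras. *J. d'Analyse Mathématique*, 11, pp. 207–219, 1963.
6. A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Constant inapproximability for PPA. In Proc. of the 54th ACM Symposium on Theory of Computing, 2022. arXiv:2201.10011.
7. A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. arXiv:2209.15149, 2022.
8. K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Computing*, 39(6), pp. 2531–2597, 2010.
9. A. Filos-Ratsikas and P.W. Goldberg. The complexity of splitting necklaces and bisecting ham sandwiches. In Proc. of the 51st ACM Symposium on Theory of Computing, 2019. arXiv:1805.12559.
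10. E. Jeřábek. Integer factoring and modular square roots. *J. Computer and System Sciences*, 82(2), pp. 380–394, 2016.
11. A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
12. A.Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
13. M. Leshno, V.Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, pp. 861–867, 1993.
14. Z. Liu. On the limits of anonymity in equilibrium computation. arXiv:2610.16848, 2026.
15. P. Manurangsi and D. Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207, 2018.
16. C.A. Micchelli and M. Pontil. A function representation for learning in Banach spaces. In Proc. of the 17th Annual Conference on Learning Theory, 2004.
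17. C.H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Computer and System Sciences*, 48(3), pp. 498–532, 1994.
18. A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Computing*, 47(3), pp. 917–959, 2018.
19. J. Šíma. Training a single sigmoidal neuron is hard. *Neural Computation*, 14(11), pp. 2709–2728, 2002.
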